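\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\Wass}{\mathbb W}
\newcommand{\PSD}{\mathbb S_+}
\newcommand{\Pnom}{\widehat{\mathbb P}}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\cost}{cost}

\title[Limits of Conic Reformulation for Conditional Portfolio Decisions]{Limits of Conic Reformulation for Robust Conditional Portfolio Decisions under Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
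Nguyen, Zhang, Wang, Blanchet, Delage and Ye showed that the worst-case conditional risk of a portfolio over an optimal transport ball can be minimized by conic programming. Their model conditions on one neighborhood of the covariate. We study how far this extends when the conditional risks of several neighborhoods are summed under a common ambiguity set. We consider squared Euclidean costs, returns supported on a ball, and the mean-CVaR and mean-variance criteria with a positive weight on the mean, allowing a cash position for the latter. With one neighborhood, semidefinite blocks of order three suffice. With two disjoint intervals of a scalar covariate, we construct data sets with $m$ assets for which every exact reformulation needs blocks of order at least $\lfloor m/2\rfloor-1$. This excludes second-order cone programs when $m\ge8$. With three disjoint intervals and $17$ assets, we construct a data set that admits no exact semidefinite reformulation of any size. If the transport budget is replaced by a penalty, both obstructions appear with one interval fewer, for mean-CVaR with a cash position.
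\end{abstract}

\maketitle

\section{Introduction}

We study the limits of conic programming for portfolio decisions that are both conditional and distributionally robust. Let $X$ be a covariate and $Y$ the vector of returns of $m$ assets. Nguyen et al.~\cite{NZW} select an allocation $\alpha$ and an auxiliary variable $\beta$ by solving
\begin{equation}\label{eq:one}
\min_{\alpha,\beta}\ \sup_{\QQ\in\mathbb B_\rho,\ \QQ(X\in\mc N)\ge\eps}\ \EE_\QQ[\ell(Y,\alpha,\beta)\mid X\in\mc N].
\end{equation}
Here $\mathbb B_\rho$ is an optimal transport ball around the empirical distribution of $(X,Y)$, and $\mc N$ is a neighborhood of the observed covariate. The conditioning event is called a fiber. Although the objective is a ratio of two linear functions of $\QQ$, problem~\eqref{eq:one} is equivalent to a second-order cone or semidefinite program for the mean-variance and mean-Conditional Value-at-Risk (CVaR) losses.

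One reason given in~\cite{NZW} for using a neighborhood is that the covariate is measured with error. Suppose that the manager has $K$ competing readings of the covariate, or must hold one portfolio through $K$ market regimes. The natural counterpart of~\eqref{eq:one} is then
\begin{equation}\label{eq:many}
\min_{\alpha,\beta}\ \sup_{\QQ\in\mathbb B_\rho,\ \QQ(X\in\mc N_k)\ge\eps\ \forall k}\ \sum_{k=1}^K\EE_\QQ[\ell(Y,\alpha,\beta_k)\mid X\in\mc N_k].
\end{equation}
This problem is still convex in $(\alpha,\beta)$. The Charnes--Cooper transformation used in~\cite{NZW} removes only one denominator, but one might hope that another argument gives a conic program, at least for a few disjoint fibers. We show that no such argument exists for three fibers, and that two fibers already require large semidefinite blocks.

\subsection{Main Contributions}
We work with squared Euclidean costs and returns supported on the unit ball. This is a case of the ellipsoidal setting of~\cite[Appendix~B]{NZW}, where the reformulations are shown to be exact for both risk criteria. The lower bounds assume a positive weight on the mean return. They hold on the simplex for mean-CVaR, and on the simplex with a cash position for mean-variance.
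\begin{enumerate}
\item Two disjoint fibers can force semidefinite blocks of order $\lfloor m/2\rfloor-1$, however many blocks are allowed (Theorem~\ref{thm:two}). By contrast, order three suffices for one fiber (Proposition~\ref{prop:easy}).
\item For three disjoint fibers and every $m\ge17$, there is a data set whose robust objective has no exact semidefinite reformulation (Theorem~\ref{thm:three}). In both theorems the covariate is scalar and the neighborhoods are intervals of equal length.
\item The tractability of~\eqref{eq:one} itself depends on imposing the transport budget as a constraint. Under a transport penalty, the mean-CVaR model with a cash position can need blocks of order $\lfloor m/2\rfloor-1$ with one fiber. With two fibers it can have no semidefinite reformulation (Theorem~\ref{thm:penalty}).
\end{enumerate}
None of these results uses a complexity-theoretic assumption.

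\subsection{Related Literature}
The reformulations of~\cite{NZW} have several relatives. Esteban-P\'erez and Morales~\cite{EM} use probability trimmings. Xie and Li~\cite{XL} write the conditional ambiguity set as a union of transport balls and obtain convex reformulations for many risk measures. Li and Wu~\cite{LW} allow several data sources. Each of these models conditions on a single event. Several conditional expectations do occur in robust fair classification, where Taskesen et al.~\cite{TNKB} fix the group probabilities at their empirical values, so that the denominators are constant.

In fractional programming, optimizing a sum of two affine ratios over a general polytope is NP-hard~\cite{Mat}. He et al.~\cite{HLT} relate convex hulls of ratios to moment hulls. These results do not decide whether~\eqref{eq:many} has a conic reformulation of unrestricted size. We know of no earlier lower bound on reformulations of conditional optimal transport models.

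Our tools come from convex algebraic geometry. Gouveia et al.~\cite{GPT} characterized conic lifts by factorizations of slack operators. Fawzi~\cite{Faw19} proved that $\PSD^3$ is not second-order cone representable, and Averkov~\cite{Ave} determined the block order needed for cones of sums of squares. Scheiderer~\cite{Sch} found the first convex semialgebraic sets without a semidefinite lift. We adapt his local argument, in the elementary form developed in~\cite{Faw21,FGPST}, and combine it with a polynomial of Ahmadi et al.~\cite{ADH}. What is new here is the construction that produces these obstructions inside a transport ball. Two or three denominators supply little algebraic degree on their own, and we obtain the rest from the curvature of the return support.

\medskip
\noindent\textbf{Notations.} We put $[K]=\{1,\dots,K\}$. The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\one$, and $\PSD^q$ is the cone of positive semidefinite matrices of order $q$. Products of such cones carry the trace inner product. Appendix~\ref{app} contains the proofs.

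\section{Problem Setup}\label{sec:setup}

Let $\mc Y=\{y\in\R^m:\|y\|\le1\}$, and let $\Pnom$ be the empirical distribution of samples $(\wh x_i,\wh y_i)\in\R^n\times\mc Y$, $i\in[N]$. Let $\Wass$ be the optimal transport cost on $\R^n\times\mc Y$ with ground cost $\|x-x'\|^2+\|y-y'\|^2$. Given distinct centers $x_1,\dots,x_K$, a fiber size $\gamma\ge0$ and a mass requirement $\eps>0$, define
\[
\mc N_k=\{x:\|x-x_k\|^2\le\gamma\},\qquad
\mc Q_\eps=\{\QQ:\QQ(X\in\mc N_k)\ge\eps\ \ \forall k\in[K]\}.
\]
The ambiguity set is $\mc Q=\{\QQ\in\mc Q_\eps:\Wass(\QQ,\Pnom)\le\rho\}$, which we assume to be nonempty. We write $\QQ^k$ for the law of $Y$ given $X\in\mc N_k$. The mean-variance and mean-CVaR losses are, respectively,
\[
\ell(y,\alpha,\beta)=(y^\top\alpha-\beta)^2-\eta\,y^\top\alpha
\quad\text{and}\quad
\ell(y,\alpha,\beta)=\beta+\tau^{-1}(-y^\top\alpha-\beta)^+-\eta\,y^\top\alpha .
\]
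Throughout, $\eta>0$ and $\tau\in(0,1)$ are fixed and arbitrary.

The variable $\beta$ can be eliminated inside or outside the supremum. This gives two objectives,
\[
\underline G(\alpha)=\sup_{\QQ\in\mc Q}\inf_{\beta\in\R^K}\sum_k\EE_{\QQ^k}[\ell(Y,\alpha,\beta_k)]
\ \le\
\overline G(\alpha)=\inf_{\beta\in\R^K}\sup_{\QQ\in\mc Q}\sum_k\EE_{\QQ^k}[\ell(Y,\alpha,\beta_k)].
\]
The first is the worst-case sum of conditional risk-return criteria, and the second is the objective of~\eqref{eq:many}. Our lower bounds cover both, so no minimax interchange is needed.

\begin{definition}[Order of a reformulation]\label{def:order}
A function $G$ on a polytope $\mc A$ has a reformulation of order $q$ if there are an integer $l$ and affine maps $c$ and $L$ such that
\[
G(\alpha)=\inf_{w}\big\{c(\alpha,w):L(\alpha,w)\in(\PSD^q)^l\big\}\qquad\forall\alpha\in\mc A .
\]
\end{definition}

The dimension of $w$ and the number $l$ of blocks are finite but unrestricted. The coefficients are real numbers that may depend on the data in any way. The conic programs in~\cite{NZW} are reformulations in this sense. Every second-order cone can be represented by three-dimensional ones, which are isomorphic to $\PSD^2$. Thus second-order cone reformulations are those of order two.

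\subsection{Factorization conditions}
A kernel $S:\mc I\times\mc J\to\R_+$ \emph{factors through} a cone $\mc C=(\PSD^q)^l$ if $S(i,j)=\langle A(i),B(j)\rangle$ for some maps $A:\mc I\to\mc C$ and $B:\mc J\to\mc C$. A family of polynomials factors through $\mc C$ if its evaluation kernel $(P,z)\mapsto P(z)$ does. The first lemma is a version of the factorization theorem of~\cite{GPT}. The second uses a rescaling of factors in the spirit of~\cite{BDP}.

\begin{lemma}[Slack kernel]\label{lem:slack}
Suppose that $G$ has a reformulation of order $q$ on $\mc A$. Consider the kernel $t-g(\alpha)$, whose rows are the pairs $(\alpha,t)$ with $\alpha\in\mc A$ and $t>G(\alpha)$, and whose columns are the affine functions $g$ with $g\le G$ on $\mc A$. This kernel factors through $(\PSD^q)^l$ for some $l$.
\end{lemma}

\begin{lemma}[Passing to a limit]\label{lem:limit}
Let $\mc P$ be a family of nonnegative polynomials of degree at most $d$ on $\R^r$, and fix $\mc C=(\PSD^q)^l$. If every finite submatrix of the evaluation kernel is a limit of matrices that factor through $\mc C$, then $\mc P$ factors through $\mc C$.
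\end{lemma}

For an even integer $d\ge2$, we use the two families
\[
\mc P_{1,d}=\{P\ge0:P(z)=f_1(z_1)\},\qquad
\mc P_{2,d}=\{P\ge0:P(z)=f_1(z_1)+f_2(z_2)+z_1z_2\},
\]
where $f_1$ and $f_2$ range over the univariate polynomials of degree at most $d$.

\begin{proposition}[Polynomial obstructions]\label{prop:poly}\leavevmode
\begin{enumerate}
\item[(i)] If $\mc P_{1,d}$ factors through $(\PSD^q)^l$, then $q\ge d/2+1$.
\item[(ii)] The family $\mc P_{2,6}$ does not factor through $(\PSD^q)^l$ for any $q$ and $l$.
\end{enumerate}
\end{proposition}

Part~(i) is Averkov's bound~\cite{Ave}, stated for factorizations. Part~(ii) applies Scheiderer's method to the following fact~\cite[Theorem~3.2]{ADH}: the polynomial
\begin{equation}\label{eq:adh}
P^\star(z)=17z_1^6-20z_1^4+7z_1^2+18z_1+18z_2^4-19z_2^2-19z_2+21-20z_1z_2
\end{equation}
is nonnegative but is not a sum of squares of polynomials.

\subsection{Discussion and roadmap}
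Section~\ref{sec:easy} records the cases in which small blocks suffice. Section~\ref{sec:hard} gives the lower bounds. There we build a data set whose slack kernel, after magnification, converges to the evaluation kernel of $\mc P_{K-1,d}$.

The lower bounds concern exact reformulations of specially constructed instances. They do not exclude approximate reformulations or efficient algorithms. The construction uses the boundary of $\mc Y$, and we make no claim for $\mc Y=\R^m$. We also leave open whether two fibers always admit a semidefinite reformulation with large blocks.

\section{Tractable Reformulations for Singular Fibers or a Single Fiber}\label{sec:easy}

The following benchmark is a routine extension of the duality results in~\cite{NZW}.

\begin{proposition}[Bounded order]\label{prop:easy}
Suppose that one of the following conditions holds.
\begin{enumerate}
\item[(a)] $\gamma=0$, $K$ is arbitrary, and no $\wh x_i$ coincides with a center.
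\item[(b)] $\gamma>0$, $K=1$, and $\rho>\inf_{\QQ\in\mc Q_\eps}\Wass(\QQ,\Pnom)$.
\end{enumerate}
Then $\overline G$ has a reformulation with $O(KNm)$ blocks, of order two for the mean-CVaR loss and of order three for the mean-variance loss.
\end{proposition}

In case~(a), the adversary can reduce the mass on each fiber to $\eps$ at no cost and without changing any conditional law. All denominators then become constant. This fails for $\gamma>0$, because removing a sample from the interior of a fiber uses part of the budget.

\section{Lower Bounds for Nonsingular Fibers}\label{sec:hard}

Let $\Delta=\{\alpha\ge0:\one^\top\alpha=1\}$ be the set of fully invested portfolios, and let $\Delta_0=\{\alpha\ge0:\one^\top\alpha\le1\}$ allow a cash position.

\begin{assumption}[Criterion]\label{a}
Either $\ell$ is the mean-CVaR loss and $\mc A=\Delta$, or $\ell$ is the mean-variance loss and $\mc A=\Delta_0$.
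\end{assumption}

\subsection{Two and three fibers}

\begin{theorem}[Two fibers]\label{thm:two}
For every $m\ge6$ there is an instance with $n=1$ and $K=2$ disjoint intervals that has the following property. Under Assumption~\ref{a}, every reformulation of a function $G$ with $\underline G\le G\le\overline G$ on $\mc A$ has order at least $\lfloor m/2\rfloor-1$. In particular, there is no second-order cone reformulation when $m\ge8$.
\end{theorem}

\begin{theorem}[Three fibers]\label{thm:three}
For every $m\ge17$ there is an instance with $n=1$ and $K=3$ pairwise disjoint intervals that has the following property. Under Assumption~\ref{a}, no function $G$ with $\underline G\le G\le\overline G$ on $\mc A$ has a reformulation of any order.
\end{theorem}

\subsection{The hard instance}\label{sec:instance}
Both theorems use one construction. Fix $r\in\{1,2\}$, an even $d\ge2$ and $m\ge r(d+1)+3$, and put $K=r+1$.

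The starting point is the classical formula for the mean distance from an exterior point to the unit sphere of $\R^3$. With $\Gamma(u,t)=\sqrt{u^2+2ut+1}$, it reads
\begin{equation}\label{eq:sphere}
\frac12\int_{-1}^1\Gamma(u,t)\,\mathrm dt=\frac{(u+1)^3-(u-1)^3}{6u}=u+\frac1{3u}\qquad(u\ge1).
\end{equation}
In our instance, $u$ is inversely proportional to the mass of a fiber. Up to a constant, $\Gamma(u,t)$ is the adversary's gain from moving a sample to the boundary of $\mc Y$. The term $1/(3u)$ is linear in the mass, so it can be cancelled by a linear transport cost. The adversary is then almost indifferent to the mass of the fiber. The next lemma achieves this with finitely many samples.

\begin{lemma}[Flat quadrature]\label{lem:quad}
There are distinct $t_1,\dots,t_T\in(-1,1)$ with $T\ge d+1$, positive rational weights $w_j$ that sum to one, and $c_0>0$ such that
\[
R(u):=\sum_jw_j\Gamma(u,t_j)-u-\frac1{3u}=-c_0(u-4)^{2d+2}+O(|u-4|^{2d+3}).
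\]
\end{lemma}

Fix a rational $\theta\in(0,1-\tau)$. For an integer $M$, put
\[
\Omega=4\Big(M+\frac23\Big),\qquad I=\Big[\frac\Omega{M+2},\frac\Omega M\Big],\qquad \nu=\frac{\theta M}{3\Omega}\in\Big(0,\frac1{12}\Big),\qquad\gamma=100\,\Omega .
\]
The interval $I$ contains $4$ in its interior and shrinks to this point as $M$ grows. We can therefore choose $M$ so that all $\theta Mw_j$ are integers and
\begin{equation}\label{eq:M}
I\subset[3,5],\qquad R<0\ \text{ on } I\setminus\{4\},\qquad(1-\theta)M\ge\tau(M+2).
\end{equation}

Each interval $\mc N_k$ has length $2\sqrt\gamma$. The right endpoint of $\mc N_1$ is $-\sqrt{\nu/2}$. If $r=2$, the left endpoint of $\mc N_2$ is $\sqrt{\nu/2}$. The last interval $\mc N_K$ is centered at $10\sqrt\gamma$.

Take orthonormal vectors $e=\one/\sqrt m$, $e'$, $e''$ and $e_{kj}$, for $k\in[r]$ and $j\in[d+1]$. Set $e_{kj}=e'$ for $j>d+1$, and define
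\[
b_{kj}=t_je+\sqrt{1-t_j^2}\,e_{kj},\qquad \omega(u)=\sqrt{u^2+1}-u .
\]
Every sample has a return of the form $\wh y=-b/2$, as listed below.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
sample & copies & covariate & $b$\\\hline
anchor, $k\in[r]$, $j\in[T]$ & $\theta Mw_j$ & center of $\mc N_k$ & $b_{kj}$\\
anchor, $k\in[r]$ & $(1-\theta)M$ & center of $\mc N_k$ & $0$\\
$\mathsf A$ & $1$ & in $\mc N_1$, at squared distance $1-\nu$ from its left end & $0$\\
$\mathsf B$ (only if $r=2$) & $1$ & $0$ & $2e$\\
$\mathsf C$ & $1$ & right of $\mc N_K$, at squared distance $1$ & $0$\\
$\mathsf D$ & $1$ & right of $\mc N_K$, at squared distance $\frac34+\omega(\Omega)$ & $e'$\\\hline
\end{tabular}
\end{center}
We set $\eps=1/N$. The radius $\rho$ is determined by the cost of an explicit transport plan, see~\eqref{eq:rho}.

The samples $\mathsf A$ and $\mathsf B$ let the adversary vary the masses of the first $r$ fibers. Because $\mathsf B$ is shared between two fibers, it creates the product $z_1z_2$. The anchors create the polynomials $f_k$. In the last fiber, exchanging $\mathsf D$ for $\mathsf C$ converts leftover budget into loss at a constant rate.

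To make this precise, we call $\pi=(\pi_i)_{i\in[N]}$ a \emph{plan} if each $\pi_i$ is a probability measure on $\R\times\mc Y$, describing where sample $i$ is sent. It induces $\QQ_\pi=N^{-1}\sum_i\pi_i$ and has
\[
\cost(\pi)=\sum_i\int\big(|x-\wh x_i|^2+\|y-\wh y_i\|^2\big)\,\mathrm d\pi_i .
\]
Thus each sample has mass one, and $N\,\Wass(\QQ,\Pnom)$ is the least cost of a plan that induces $\QQ$. A plan is \emph{admissible} if $\QQ_\pi\in\mc Q_\eps$, that is, if each interval receives mass at least one. For such a plan, put
\[
\zeta(\pi)=-\sum_{k\in[K]}\EE_{\QQ_\pi^k}[Y],\qquad \mc L(a,\pi)=\Omega\,a^\top\zeta(\pi)-\cost(\pi).
\]
Finally, let $\mc P^\circ_{r,d}$ consist of those $P\in\mc P_{r,d}$ with $\inf_zP(z)/(1+\|z\|)^d>0$.

\begin{proposition}[Polynomials as limiting slacks]\label{prop:key}
There are a constant $C_0$ and unit vectors $\bar a_\delta$ with the following property. For every $P\in\mc P_{r,d}^\circ$ there are unit vectors $a_{P,\delta}$, and for every $z\in\R^r$ there are admissible plans $\pi_{z,\delta}$, each defined for all sufficiently small $\delta>0$. With $\kappa=\delta^{2d+1}$ and $\delta\downarrow0$, they satisfy:
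\begin{enumerate}
\item[(a)] $\bar a_\delta\to e$ and $\|a_{P,\delta}-\bar a_\delta\|^2=o(\kappa)$;
\item[(b)] $\mc L(a_{P,\delta},\pi)\le C_0$ for every admissible plan $\pi$;
\item[(c)] $C_0-\mc L(a_{P,\delta},\pi_{z,\delta})=\kappa\,(P(z)+o(1))$;
\item[(d)] under $\pi_{z,\delta}$, each of the $K$ conditional laws gives probability at least $\tau$ to the point $-\bar a_\delta$;
\item[(e)] $\cost(\pi_{z,\delta})=N\rho$.
\end{enumerate}
\end{proposition}

The data do not depend on $\delta$. Only the portfolios and the adversary's responses do, so the obstruction lies in one fixed instance. For mean-CVaR, it is located at the equally weighted portfolio.

\subsection{Transport penalty}
The budget constraint is often replaced by a penalty with a fixed multiplier $\lambda>0$, as in~\cite{SND}. Here this gives
\[
G^\lambda(\alpha)=\sup_{\QQ\in\mc Q_\eps}\Big\{\inf_{\beta\in\R^K}\sum_k\EE_{\QQ^k}[\ell(Y,\alpha,\beta_k)]-\lambda\,\Wass(\QQ,\Pnom)\Big\}.
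\]
Without conditioning, this change merely fixes a dual variable. In our instance it does the work of the last fiber.

\begin{theorem}[Penalized model]\label{thm:penalty}
Let $\ell$ be the mean-CVaR loss, $\mc A=\Delta_0$ and $n=1$.
\begin{enumerate}
\item[(i)] For every $m\ge6$ there are an instance with one interval and a multiplier $\lambda>0$ such that every reformulation of $G^\lambda$ has order at least $\lfloor m/2\rfloor-1$.
\item[(ii)] For every $m\ge17$ there are an instance with two disjoint intervals and a multiplier $\lambda>0$ such that $G^\lambda$ has no reformulation of any order.
\end{enumerate}
\end{theorem}

\appendix
\section{Proofs of Main Results}\label{app}

\subsection{Proofs of Section~\ref{sec:setup}}

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
Append the linear inequalities $\alpha\in\mc A$ and $t\ge c(\alpha,w)$ as further blocks. This gives a system $L(\alpha,t,w)\in(\PSD^q)^l$, whose solution set we call $\mc T$. Every row $(\alpha,t)$ extends to a point of $\mc T$, and we fix one such extension. For every column $g$, we have $t-g(\alpha)\ge0$ on $\mc T$.

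Choose a point in the relative interior of $\mc T$. If $v$ lies in the kernel of a block $L_i$ at this point, then the nonnegative affine function $v^\top L_iv$ vanishes on $\mc T$. Hence $L_iv=0$ on $\mc T$ and on its affine hull. Restrict the variables to this hull, and each block to the orthogonal complement of its kernel at the chosen point. The resulting description of $\mc T$ is strictly feasible. Conic duality then gives $B(g)\in(\PSD^q)^l$ and $b(g)\ge0$ such that
\[
t-g(\alpha)=\langle L(\alpha,t,w),B(g)\rangle+b(g)\qquad\text{on }\mc T .
\]
One more block accounts for $b(g)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Scaling rows and columns by positive numbers preserves factorizations. Let $|P|$ be the sum of the absolute values of the coefficients of $P$. We may replace the evaluation kernel by
\[
S(P,z)=\frac{P(z)}{(1+|P|)(1+\|z\|)^d}<1 .
\]

Let $\mc C_0\subset\mc C$ be the compact set on which every block has trace at most $q$. We claim that a finite matrix with entries at most one that factors through $\mc C$ has factors in $\mc C_0$. We treat one block at a time. Compress all factors to the span of the ranges of the matrices $B(j)$, which changes no inner product. If this span is zero, there is nothing to prove. Otherwise, let $\bar B$ maximize the determinant over the convex hull of the $B(j)$. Replace $A(i)$ by $\bar B^{1/2}A(i)\bar B^{1/2}$ and $B(j)$ by $\bar B^{-1/2}B(j)\bar B^{-1/2}$. The first-order condition for $\log\det$ gives $\operatorname{tr}(\bar B^{-1}B(j))\le q$. Also $\operatorname{tr}(A(i)\bar B)\le1$, since it is a convex combination of the numbers $\langle A(i),B(j)\rangle\le1$. This proves the claim.

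By the claim and compactness, every finite submatrix of $S$ has an exact factorization in $\mc C_0$. The space of all pairs of maps $A:\mc P\to\mc C_0$ and $B:\R^r\to\mc C_0$ is compact by Tychonoff's theorem. The closed conditions $\langle A(P),B(z)\rangle=S(P,z)$ have the finite intersection property, so some pair satisfies all of them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
We use two standard facts~\cite{BCR}. A surjective semialgebraic map has a semialgebraic section, and a semialgebraic map on $\R^r$ is analytic on some open ball.

Suppose that $P(z)=\langle A(P),B(z)\rangle$ for all $P\in\mc P_{r,d}$. Choose finitely many $P_i$ such that the pairs $(P_i,A(P_i))$ span the same vector space as all the pairs $(P,A(P))$. The set
\[
\{(z,B):B\in(\PSD^q)^l,\ \langle A(P_i),B\rangle=P_i(z)\ \ \forall i\}
\]
is semialgebraic and projects onto $\R^r$. By linearity, any section of this projection again gives a factorization. We may thus assume that $B(z)$ is semialgebraic. Its blockwise square root is then analytic on an open ball $\mc O$.

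For each column of each block of $B(z)^{1/2}$, consider the space of functions on $\mc O$ spanned by the entries of that column. This gives finitely many spaces $U_j$ of dimension at most $q$. In each block, $\langle A,B\rangle$ is the sum of the squared entries of $A^{1/2}B^{1/2}$. Therefore every $P\in\mc P_{r,d}$ is, on $\mc O$, a sum of squares of functions from $\bigcup_jU_j$.

(i) The Wronskian of a basis of a nonzero $U_j$ is a nonzero analytic function. Choose $z^0\in\mc O$ at which none of these Wronskians vanishes. A nonzero element of $U_j$ then vanishes at $z^0$ to order at most $q-1$. In a representation of $(z-z^0)^d$ as a sum of squares, every function being squared vanishes there to order at least $d/2$. Hence $q-1\ge d/2$.

(ii) Let $U=\sum_jU_j$ and $z^0\in\mc O$. Take a basis $h_1,\dots,h_p$ of $U$ adapted to the filtration by order of vanishing at $z^0$. The lowest-order homogeneous Taylor terms $\bar h_i$, of degrees $o_i$, are then linearly independent. As $\delta\downarrow0$, the functions $h_i^\delta(z)=\delta^{-o_i}h_i(z^0+\delta z)$ converge to $\bar h_i$ uniformly on the unit disk.

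Let $P\in\mc P_{2,6}$. The polynomial $\delta^2P((z-z^0)/\delta)$ also belongs to $\mc P_{2,6}$, so it is a sum of squares from $U$. For small $\delta$ it follows that $P=(h^\delta)^\top H_\delta h^\delta$ on the unit disk, with $H_\delta\succeq0$. Integration over the disk gives $\int P=\langle H_\delta,\int h^\delta(h^\delta)^\top\rangle$. The second matrix has a positive definite limit, so $H_\delta$ stays bounded. Along a subsequence we obtain $P=\bar h^\top H\bar h$ with $H\succeq0$. Thus every member of $\mc P_{2,6}$ is a sum of squares of polynomials. This is false for $P^\star(z_1,-z_2)/20$, with $P^\star$ as in~\eqref{eq:adh}.
\end{proof}

\subsection{Proofs of Section~\ref{sec:easy}}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
In case~(a), let $\mu_{ik}$ be the measure on $\mc Y$ that describes the part of sample $i$ sent to $x_k$. For each $k$, multiply all $\mu_{ik}$ by $\eps/\QQ(X=x_k)\le1$, and leave the remaining mass at its original position. The conditional laws are unchanged and the cost does not increase. So the supremum in~\eqref{eq:many} equals the maximum of $(N\eps)^{-1}\sum_{i,k}\int\ell(y,\alpha,\beta_k)\,\mathrm d\mu_{ik}$ over nonnegative measures with
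\[
\sum_k\mu_{ik}(\mc Y)\le1,\qquad\sum_i\mu_{ik}(\mc Y)=N\eps,\qquad
\sum_{i,k}\int\big(\|x_k-\wh x_i\|^2+\|y-\wh y_i\|^2\big)\mathrm d\mu_{ik}\le N\rho .
\]
The first constraints define a weakly compact convex set. We dualize the others and apply Sion's minimax theorem. The value equals the infimum of $\rho\lambda+\eps\sum_k\phi_k+N^{-1}\sum_is_i$ over $\lambda\ge0$, $s\ge0$ and $\phi\in\R^K$, subject to
\[
s_i+\phi_k+\lambda\|x_k-\wh x_i\|^2\ge\eps^{-1}\ell(y,\alpha,\beta_k)-\lambda\|y-\wh y_i\|^2\qquad\forall y\in\mc Y,\ i\in[N],\ k\in[K].
\]
After scaling, each of these $KN$ constraints has the form
\begin{equation}\label{eq:semi}
s+\lambda\|y-\wh y\|^2-\ell(y,\alpha,\beta)\ge0\qquad\forall y\in\mc Y,
\end{equation}
where $s$ and $\lambda$ are linear in the variables. In case~(b), \cite[Theorem~4.4]{NZW} expresses the supremum as the infimum of a linear function, subject to $O(N)$ linear constraints and $N$ constraints of the form~\eqref{eq:semi}.

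It remains to represent~\eqref{eq:semi}. For mean-CVaR, we treat the two affine pieces of $\ell$ separately. For mean-variance, we write $-(y^\top\alpha-\beta)^2=\min_v\{v^2-2v(y^\top\alpha-\beta)\}$. The S-lemma, with a multiplier $\lambda'\ge0$, then gives linear matrix inequalities of the form
\[
\begin{bmatrix}(\lambda+\lambda')\mathrm{Id}_m&E\\E^\top&F\end{bmatrix}\succeq0 .
\]
The matrix $F$ has order one for mean-CVaR and order two for mean-variance. Let $E_j$ be the $j$th row of $E$. By Schur complements, the inequality holds if and only if $F=\sum_{j\in[m]}F_j$ for matrices $F_j$ with $\left[\begin{smallmatrix}\lambda+\lambda'&E_j\\E_j^\top&F_j\end{smallmatrix}\right]\succeq0$. Treating $\beta$ as an auxiliary variable gives the reformulation of $\overline G$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:hard}}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
Put $\varphi=u+1/u-17/4$, which has a simple zero at $u=4$, and $p=\sqrt{17/4+2t}\in(3/2,5/2)$. For $u$ near $4$,
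\begin{equation}\label{eq:series}
\Gamma(u,t)=\sqrt u\,\sqrt{p^2+\varphi}=\sqrt u\,\sum_{i\ge0}\binom{1/2}{i}p^{1-2i}\varphi^i .
\end{equation}
Consider the curve $\mu(p)=(p^{1-2i})_{i=0}^{2d+2}$. Its mean for $t$ uniform on $(-1,1)$ is $\bar\mu=\frac12\int_{3/2}^{5/2}\mu(p)\,p\,\mathrm dp$. This vector is rational, because only even powers of $p$ are integrated. It lies in the interior of the convex hull of the curve. Otherwise, a nonzero affine function would be nonnegative on the curve with mean zero, and would thus vanish on it. That contradicts the linear independence of $1,p,p^{-1},p^{-3},\dots$

Increase the last coordinate of $\bar\mu$ by a small positive rational number, so that the new point $\mu'$ is still interior. Then $\mu'$ is interior to the convex hull of finitely many distinct points $\mu(p_j)$, and we may perturb the $p_j$ to be rational. There are at least $2d+4$ of them. Hence $\mu'=\sum_jw_j\mu(p_j)$ with all $w_j>0$ and $\sum_jw_j=1$. This linear system has rational coefficients, so it also has a positive rational solution.

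Let $t_j$ correspond to $p_j$. By~\eqref{eq:sphere} and~\eqref{eq:series}, the expansion of $R(u)/\sqrt u$ in powers of $\varphi$ starts with a positive multiple of $\binom{1/2}{2d+2}\varphi^{2d+2}$. This binomial coefficient is negative.
\end{proof}

Two more lemmas prepare the proof of Proposition~\ref{prop:key}. For $0\le\sigma\le\nu/8$ and $\xi\in\R^{r\times(d+1)}$ with $\|\xi\|^2\le2\sigma-\sigma^2$, define the unit vector
\[
a=a(\sigma,\xi)=(1-\sigma)e+\sum_{k\in[r],\,j\in[d+1]}\xi_{kj}e_{kj}+\sqrt{2\sigma-\sigma^2-\|\xi\|^2}\;e''.
\]
It is orthogonal to $e'$. With the convention $\xi_{kj}=0$ for $j>d+1$, we have $a^\top b_{kj}=(1-\sigma)t_j+\sqrt{1-t_j^2}\,\xi_{kj}$. Put
\[
R_k(u)=\sum_jw_j\Gamma(u,a^\top b_{kj})-u-\frac1{3u},\qquad
\chi(u)=u+2-\sqrt{(u+2)^2-4u\sigma}.
\]
Note that $\|ua+2e\|=u+2-\chi(u)$ and $0\le\chi(u)\le4\sigma\le\nu/2$. For $u\in I^r$, let
\begin{equation}\label{eq:Psi}
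\Psi(\sigma,\xi,u)=\theta M\sum_{k\in[r]}R_k(u_k)-\Big[\Big(1+M-\frac\Omega{u_2}\Big)\chi(u_1)+\Big(\frac\Omega{u_2}-M\Big)\chi(u_2)\Big],
\end{equation}
where the bracket is omitted if $r=1$. Finally, set
\[
C_0=r\Omega-rM(1+\theta/4-\nu)-(1-\nu)+(r-1)\nu/2+(\Omega-2).
\]

\begin{lemma}[Bound for all plans]\label{lem:upper}
Every admissible plan satisfies $\mc L(a(\sigma,\xi),\pi)\le C_0+\max_{u\in I^r}\Psi(\sigma,\xi,u)$.
\end{lemma}

\begin{proof}
\emph{Step 1: long moves do not help.} Let $\iota$ be the total mass whose covariate moves by at least $5\sqrt\Omega$. Return this mass to its original position in $\R\times\mc Y$, which saves at least $25\Omega\iota$ in cost. All anchors now lie in their own intervals. The mass in $\mc N_K$ may have dropped below one, by at most $\iota$. We restore it by redirecting mass of $\mathsf C$ or $\mathsf D$ to the right endpoint of $\mc N_K$, at an additional cost of at most $\iota$.

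The new plan is admissible, and we have relocated mass at most $2\iota$. Each conditional mean of $a^\top Y\in[-1,1]$ is a ratio with denominator at least one. Its numerator changes by at most $4\iota$ and its denominator by at most $2\iota$, so the ratio changes by at most $6\iota$. Since $K\le3$ and $25\Omega-1\ge18\Omega$, the value of $\mc L$ does not decrease.

We may therefore assume that there are no long moves. Then $\mathsf A$ can occupy no interval other than $\mc N_1$, where it has mass $\upsilon_{\mathsf A}$. The sample $\mathsf B$ can enter only $\mc N_1$ and $\mc N_2$, with masses $\upsilon_1$ and $\upsilon_2$. For $r=1$, all terms involving $\mathsf B$ are omitted. The samples $\mathsf C$ and $\mathsf D$ can enter only $\mc N_K$, with masses $\upsilon_{\mathsf C}$ and $\upsilon_{\mathsf D}$. Let $m_k$ be the mass in $\mc N_k$ and $u_k=\Omega/m_k$. Then $u_k\in I$ for $k\in[r]$, while $m_K\in[1,2]$. In particular, all $u_k\ge3$.

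\emph{Step 2: the best returns.} Apart from its covariate cost, a unit of mass in $\mc N_k$ with original return $-b/2$ and final return $y$ contributes $-u_ka^\top y-\|y+b/2\|^2$ to $\mc L$. Every sample satisfies $\|u_ka+b\|\ge2$, and hence
\begin{equation}\label{eq:best}
\max_{\|y\|\le1}\big\{-u_ka^\top y-\|y+b/2\|^2\big\}=\|u_ka+b\|-1-\|b\|^2/4 .
\end{equation}
The maximum is attained at $y=-(u_ka+b)/\|u_ka+b\|$. Mass outside the intervals contributes minus its cost. Using $\theta M/(3u_k)=\nu m_k$, we obtain the following upper bounds on the contributions to $\mc L$:
\begin{align*}
\text{anchors of }\mc N_k:&\quad Mu_k+\theta MR_k(u_k)+\nu m_k-M(1+\theta/4),\\
\mathsf A:&\quad\upsilon_{\mathsf A}(u_1-1)-(1-\upsilon_{\mathsf A})(1-\nu)=\upsilon_{\mathsf A}u_1-\nu\upsilon_{\mathsf A}-(1-\nu),\\
\mathsf B:&\quad\textstyle\sum_{k=1}^2\upsilon_k\big(u_k-\chi(u_k)-\nu/2\big),\\
\mathsf C\text{ and }\mathsf D:&\quad\Omega-2m_K+\upsilon_{\mathsf D}\big(\omega(u_K)-\omega(\Omega)\big).
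\end{align*}

\emph{Step 3: summation.} Since $|\omega'(u)|\le1/(2u^2)$, we have $\omega(u_K)-\omega(\Omega)\le(m_K-1)/(2\Omega)$. The last line is thus at most $\Omega-2$, with equality if $m_K=1$. In the other lines we use $m_ku_k=\Omega$ and $\sum_{k\in[r]}m_k=rM+\upsilon_{\mathsf A}+\upsilon_1+\upsilon_2$. Their sum is
\[
r\Omega-rM(1+\theta/4-\nu)-(1-\nu)+\theta M\sum_{k\in[r]}R_k(u_k)+\sum_{k=1}^2\upsilon_k\big(\nu/2-\chi(u_k)\big).
\]
For $r=1$ the final sum is absent, and the lemma follows. For $r=2$, we have $\upsilon_2=\Omega/u_2-M$, $\upsilon_1\le1-\upsilon_2$ and $\chi\le\nu/2$. The final sum is therefore at most $\nu/2$ minus the bracket in~\eqref{eq:Psi}, with equality if $\upsilon_1=1-\upsilon_2$.
\end{proof}

We next define plans that almost attain these bounds. Let $u\in\R^r$ be close to $4\cdot\one$, let $\kappa>0$, and let $\upsilon\in[0,1]$. The plan $\pi(\sigma,u,\kappa,\upsilon)$ is specified as follows.
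\begin{itemize}
\item The masses satisfy $m_k=\Omega/u_k$ for $k\in[r]$, $\upsilon_{\mathsf C}=\upsilon$ and $\upsilon_{\mathsf D}=1-\upsilon$, so that $u_K=\Omega$. If $r=2$, then also $\upsilon_1+\upsilon_2=1$.
\item Mass that enters an interval goes to the nearest endpoint. The part of $\mathsf A$ that leaves $\mc N_1$ goes just beyond the left endpoint, at unit cost $1-\nu+\kappa^2$. No other covariate moves.
\item Inside each interval, returns move to the maximizer of~\eqref{eq:best} for the vector $\bar a=a(\sigma,0)$. No other return moves.
\end{itemize}
At $u=4\cdot\one$, the first rule gives $\upsilon_{\mathsf A}=2/3$ if $r=1$, and $(\upsilon_{\mathsf A},\upsilon_1,\upsilon_2)=(1/3,1/3,2/3)$ if $r=2$. So the plan is well defined and admissible for all nearby $u$.

Its cost is continuous in the parameters, and affine in $\upsilon$. A unit of $\mathsf C$ moved into $\mc N_K$ costs $2$, while a unit of $\mathsf D$ costs $2+\omega(\Omega)-(\Omega^2+1)^{-1/2}<2$. The slope in $\upsilon$ is therefore a positive constant. We define the radius of the instance by
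\begin{equation}\label{eq:rho}
N\rho=\lim_{\kappa\downarrow0}\cost\big(\pi(0,4\cdot\one,\kappa,1-\theta)\big).
\end{equation}

\begin{lemma}[Nearly optimal plans]\label{lem:lower}
With $a=a(\sigma,\xi)$ and $\bar a=a(\sigma,0)$, we have $\|a-\bar a\|^2\le2\|\xi\|^2$ and
\[
\mc L\big(a,\pi(\sigma,u,\kappa,\upsilon)\big)=C_0+\Psi(\sigma,\xi,u)+O(\|\xi\|^2+\kappa^2).
\]
The implied constant depends only on the instance.
\end{lemma}

\begin{proof}
The first claim follows from $(\sqrt s-\sqrt{s'})^2\le s-s'$ for $s\ge s'\ge0$. The plan attains equality in Steps~2 and~3 above, with two exceptions. First, $\mathsf A$ pays at most $\kappa^2$ more. Second, the returns are optimal for $\bar a$ rather than for $a$. Let $y$ and $\bar y$ be the maximizers of~\eqref{eq:best} for $a$ and $\bar a$. Both are unit vectors, so using $\bar y$ loses
\[
\|u_ka+b\|\,(1-y^\top\bar y)=\tfrac12\|u_ka+b\|\,\|y-\bar y\|^2=O(\|a-\bar a\|^2)
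\]
per unit of mass.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
\emph{Step 1: linearization.} Formula~\eqref{eq:Psi} is analytic in $(\sigma,\xi,u)$ near $\{0\}\times\{0\}\times I^r$. Uniformly in $u\in I^r$,
\begin{equation}\label{eq:lin}
\Psi(\sigma,\xi,u)=\theta M\sum_kR(u_k)+\sigma H(u)+\sum_{k,j}\xi_{kj}g_j(u_k)+O(\sigma^2+\|\xi\|^2),
\end{equation}
where $H$ is analytic and $g_j(u)=\theta Mw_j\sqrt{1-t_j^2}\,u/\Gamma(u,t_j)$.

In the notation of~\eqref{eq:series}, $g_j$ is a positive multiple of $\sqrt u\,(p_j^2+\varphi)^{-1/2}$. The Taylor coefficients of the last factor in $\varphi$ are $\binom{-1/2}{i}p_j^{-1-2i}$. For $0\le i\le d$ and $j\in[d+1]$, they form a Vandermonde matrix up to nonzero row and column factors. Since $\varphi$ is a local coordinate at $u=4$, the Taylor polynomials of degree $d$ of $g_1,\dots,g_{d+1}$ at $4$ form a basis of the polynomials of degree at most $d$.

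If $r=2$, the only term of $H$ that involves both variables is $(\Omega/u_2)\cdot2u_1/(u_1+2)$. Its mixed derivative at $(4,4)$ is $-\Omega/144$. Writing $v=u-4\cdot\one$, we get
\[
H(u)=\sum_{k\in[r]}h_k(v_k)-\frac{\Omega}{144}v_1v_2+O(\|v\|^3)
\]
for polynomials $h_k$ of degree at most two. The mixed term is absent if $r=1$.

\emph{Step 2: the portfolios.} Set
\[
\kappa=\delta^{2d+1},\qquad\sigma=\frac{144\,\kappa}{\Omega\,\delta^2},\qquad\bar a_\delta=a(\sigma,0).
\]
These quantities do not depend on $P$ or $z$. Let $P\in\mc P^\circ_{r,d}$ have univariate parts $f_k$. By Step~1, we can choose $\xi$ so that, for each $k$, the Taylor polynomial of degree $d$ of $\sum_j\xi_{kj}g_j(4+v_k)$ is
\[
-\kappa f_k(v_k/\delta)-\sigma h_k(v_k).
\]
Then $\|\xi\|=O(\kappa\delta^{-d})$, and hence $\|\xi\|^2=O(\kappa\delta)=o(\sigma)$. So $a_{P,\delta}=a(\sigma,\xi)$ is well defined for small $\delta$, and (a) follows from Lemma~\ref{lem:lower}.

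Now put $v=\delta z$ in~\eqref{eq:lin}. The Taylor remainder of the terms in $\xi$ is $O(\|\xi\|\|v\|^{d+1})=O(\kappa\delta\|z\|^{d+1})$. The remainder of $\sigma H$ is $O(\kappa\delta\|z\|^3)$. Also $\sigma^2+\|\xi\|^2=O(\kappa\delta)$, because $d\ge2$. Thus, for some constant $C_P$ and all $u=4\cdot\one+\delta z\in I^r$,
\begin{equation}\label{eq:zoom}
\Big|\Psi(\sigma,\xi,u)-\theta M\sum_kR(u_k)+\kappa P(z)\Big|\le C_P\,\kappa\,\delta\,(1+\|z\|)^{d+1}.
\end{equation}

\emph{Step 3: proof of (b).} Choose $c_P>0$ with $P(z)\ge c_P(1+\|z\|)^d$, and put $\delta_P=c_P/(2C_P)$. The right side of~\eqref{eq:zoom} equals $C_P\kappa(\delta+\|v\|)(1+\|z\|)^d$. It is at most $\kappa P(z)$ when $\delta\le\delta_P$ and $\|v\|\le\delta_P$. Since $R\le0$ on $I$, we get $\Psi\le0$ in that region.

On the compact set $\{u\in I^r:\|v\|\ge\delta_P\}$, the function $\theta M\sum_kR(u_k)$ is negative by~\eqref{eq:M}. By~\eqref{eq:lin}, $\Psi$ converges to it uniformly as $\delta\downarrow0$. Hence $\Psi\le0$ on all of $I^r$ for small $\delta$, and Lemma~\ref{lem:upper} gives~(b).

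\emph{Step 4: the plans.} Fix $z\in\R^r$ and let $\pi_{z,\delta}=\pi(\sigma,4\cdot\one+\delta z,\kappa,\upsilon)$. The cost is continuous in the parameters and has a constant positive slope in $\upsilon$. By~\eqref{eq:rho}, for small $\delta$ we can choose $\upsilon\in(0,1)$ so that the cost is exactly $N\rho$, and then $\upsilon\to1-\theta$. This proves~(e). The choice does not depend on $P$.

All mass with $b=0$ that ends in an interval is sent to the return $-\bar a_\delta$. Its share is at least $(1-\theta)M/(M+2)\ge\tau$ in each of the first $r$ intervals. In the last interval its share is $\upsilon\to1-\theta>\tau$. This proves~(d).

Finally, Lemma~\ref{lem:quad} gives $R(4+\delta z_k)=O(\delta^{2d+2})=o(\kappa)$. Together with~\eqref{eq:zoom} and Lemma~\ref{lem:lower}, this proves~(c).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:two} and~\ref{thm:three}]
Consider the instance of Section~\ref{sec:instance}, and suppose that $G$ has a reformulation of order $q$. Let $\mc C=(\PSD^q)^l$ be the cone from Lemma~\ref{lem:slack}. Fix finitely many $P\in\mc P^\circ_{r,d}$ and finitely many $z\in\R^r$, and take $\delta$ small. Abbreviate $a=a_{P,\delta}$, $\bar a=\bar a_\delta$ and $\zeta_z=\zeta(\pi_{z,\delta})$, and put $\bar t=(C_0+N\rho)/\Omega$.

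By Proposition~\ref{prop:key}(b), every $\QQ\in\mc Q$ satisfies $-\sum_k\EE_{\QQ^k}[Y^\top a]\le\bar t$. By~(e), the plan $\pi_{z,\delta}$ induces a member of $\mc Q$. By~(c) and~(e),
\[
\bar t-a^\top\zeta_z=\frac\kappa\Omega\big(P(z)+o(1)\big).
\]
By~(a), the vector $a$ has positive entries, and $1-a^\top\bar a=\frac12\|a-\bar a\|^2=o(\kappa)$.

\emph{Mean-CVaR.} Let $s=1/(\one^\top a)$ and $\alpha_P=sa\in\Delta$. The choice $\beta_k=s$ makes the positive part in $\ell$ vanish on $\mc Y$. Therefore
\[
G(\alpha_P)\le\overline G(\alpha_P)\le s(\eta\bar t+K)<t_P:=s(\eta\bar t+K+\kappa^2).
\]
By~(d), each conditional law under $\pi_{z,\delta}$ satisfies, for all $\alpha$ and $\beta$,
\[
\EE\big[\beta+\tau^{-1}(-Y^\top\alpha-\beta)^+\big]\ge\beta+(\bar a^\top\alpha-\beta)^+\ge\bar a^\top\alpha .
\]
So $g_z(\alpha):=(\eta\zeta_z+K\bar a)^\top\alpha\le\underline G(\alpha)\le G(\alpha)$ on $\mc A$.

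\emph{Mean-variance.} Let $s=\kappa^2$ and $\alpha_P=sa\in\Delta_0$. The choice $\beta=0$ gives
\[
G(\alpha_P)\le s\eta\bar t+Ks^2<t_P:=s(\eta\bar t+2K\kappa^2).
\]
Variances are nonnegative, so $g_z(\alpha):=\eta\,\zeta_z^\top\alpha\le\underline G(\alpha)\le G(\alpha)$ on $\mc A$.

In both cases,
\begin{equation}\label{eq:slack}
t_P-g_z(\alpha_P)=\frac{s\eta\kappa}{\Omega}\big(P(z)+o(1)\big).
\end{equation}
The left side is a submatrix of the slack kernel, so it factors through $\mc C$. Dividing the rows by $s\eta\kappa/\Omega$ and letting $\delta\downarrow0$ shows that the matrix $(P(z))$ is a limit of matrices that factor through $\mc C$. The same holds for rows from $\mc P_{r,d}$, because adding any positive multiple of $1+\sum_kz_k^d$ moves a member of $\mc P_{r,d}$ into $\mc P^\circ_{r,d}$. By Lemma~\ref{lem:limit}, the family $\mc P_{r,d}$ factors through $\mc C$.

For Theorem~\ref{thm:two}, take $r=1$ and $d=2\lfloor m/2\rfloor-4$. Proposition~\ref{prop:poly}(i) gives $q\ge\lfloor m/2\rfloor-1$. For Theorem~\ref{thm:three}, take $r=2$ and $d=6$, which requires $m\ge17$. Proposition~\ref{prop:poly}(ii) gives a contradiction.
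\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:penalty}]
Delete the last interval and the samples $\mathsf C$ and $\mathsf D$ from the instance. There remain $r$ intervals, and we keep $\eps=1/N$ for the new sample size $N$. Omit the corresponding terms from Lemmas~\ref{lem:upper} and~\ref{lem:lower}, including the summand $\Omega-2$ of $C_0$. Parts (a)--(d) of Proposition~\ref{prop:key} then hold with the same proofs.

Let $s=1/\sqrt m$ and $\lambda=s\eta N/\Omega$, and keep the abbreviations of the previous proof. Since $\one^\top(sa)=e^\top a\le1$, we have $\alpha_P=sa\in\Delta_0$. The choice $\beta_k=s$ and part~(b) give
\[
G^\lambda(\alpha_P)\le s\Big(r+\frac{\eta C_0}\Omega\Big)<t_P:=s\Big(r+\frac{\eta C_0}\Omega+\kappa^2\Big).
\]
By part~(d) and the inequality $N\,\Wass(\QQ_\pi,\Pnom)\le\cost(\pi)$, the affine function
\[
g_z(\alpha):=(\eta\zeta_z+r\bar a)^\top\alpha-\frac{s\eta}\Omega\cost(\pi_{z,\delta})
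\]
is at most $G^\lambda$. Parts~(a) and~(c) again give~\eqref{eq:slack}. The argument after that equation applies unchanged, with $r=1$ for~(i) and $r=2$ for~(ii).
\end{proof}

\end{document}
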